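# Finite-state Models of Linear Programming Relaxation for Random Hitting Sets with Large Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) relaxation of the minimum vertex cover is half-integral, so a model with three states describes it exactly. We ask how many states are typically needed for the minimum hitting set on Erdős–Rényi $\alpha$-uniform hypergraphs of average degree $c=\kappa\alpha$. The question is answered rigorously for every fixed $\kappa\neq2$ and all sufficiently large $\alpha$. For $\kappa>2$, half-integrality has an exact counterpart in the thermodynamic limit: multiples of $1/q$ attain the LP cover ratio if and only if $\alpha$ divides $q$. For $\kappa<2$, no finite set of values attains it, even a set chosen for the instance. The error of a $q$-state model is then at least an inverse power of $q$, and every optimal solution takes polynomially many distinct values in the number of vertices. The critical ratio $\kappa=2$ is the storage capacity of the perceptron.

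## I. INTRODUCTION

Linear programming (LP) relaxation replaces the binary variables of a combinatorial optimization problem by continuous ones. For some problems, very little of the continuum is used. The best-known example is the minimum vertex cover (min-VC) on a graph, whose relaxed extreme points take only the values $0$, $1/2$, and $1$ [1].

This half-integrality makes the relaxation accessible to the lattice-gas methods developed for the min-VC on random graphs [2]. Takabe and Hukushima [3] used it to express the relaxation as a three-state spin model. They also examined the minimum hitting set (min-HS), the same problem on $\alpha$-uniform hypergraphs with $\alpha\ge3$. There the three-state prediction departs from the numerical LP value, and they concluded that more states are required. It is then natural to ask whether any finite number of states suffices.

In the worst case it does not, since every rational number in $[0,1)$ is the fractional part of the LP value of some hypergraph of rank three [4]. Results for random hypergraphs point the other way. Krivelevich [5] proved that the constant vector $1/\alpha$ is optimal once isolated vertices disappear, which requires a logarithmic average degree. Devlin and Kahn [6] proved its optimality in the $k$-out model with $k=(2\alpha^2)^\alpha$. Other studies of the random min-HS concern the integer optimum [7], or the order of the integrality gap when the edge size diverges [8]. For dense random matrices, replica calculations in ecology [9,10] locate the onset of nonnegative solutions of linear equations at the perceptron capacity [11]. To our knowledge, none of this work determines which values an optimal solution needs in the Erdős–Rényi ensemble at bounded average degree.

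In this paper we take the average degree $c=\kappa\alpha$, with $\kappa\ne2$ fixed and $\alpha$ a sufficiently large constant. We prove that both answers occur. For $\kappa>2$, the $\alpha+1$ states $0,1/\alpha,\dots,1$ are asymptotically exact. For $\kappa<2$, every finite-state model has an extensive error.

The second statement is the main one. All data of the LP are zeros and ones, so no genericity argument excludes degenerate solutions with few values. We show instead that complementary slackness produces a nearly determined or overdetermined system of equations, on either the primal or the dual side. A counting argument then shows that a random hypergraph supports no low-entropy solution of such a system. The count is in the spirit of entropy inequalities for random regular graphs [12], and it is combined with a selection of scales familiar from fractal geometry [13].

The paper is arranged as follows. Section II defines the finite-state models and states the theorem. Section III relates the min-HS to the perceptron. Section IV contains the counting argument and proves the two cases of the theorem. Section V summarizes the results and their limits. An inequality for the incidence matrix is proved in the Appendix.

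## II. MIN-HS, FINITE-STATE MODELS, AND THEIR RANDOMIZATION

### A. LP relaxation and finite-state models

Let $G=(V,E)$ be an $\alpha$-uniform hypergraph with $N$ vertices and $M$ edges. For vectors $x$ on $V$ and $y$ on $E$, we write
$$x(a)=\sum_{i\in a}x_i,\qquad y(i)=\sum_{a\ni i}y_a .$$
The sum of the entries of $x$ is $|x|$, and their mean is $\bar x$.

A vector $x\in[0,1]^V$ is *feasible* if $x(a)\ge1$ for every edge. A vector $y\ge0$ is a *fractional matching* if $y(i)\le1$ for every vertex. By duality, the LP value is $\tau=\min|x|=\max|y|$. For feasible $x$ and optimal $y$,
$$|x|-\tau=\sum_a y_a\,(x(a)-1)+\sum_i x_i\,(1-y(i)).\tag{1}$$

A $q$-state model allows $x$ at most $q$ distinct values. The simplest finite-state models restrict $x$ to multiples of $1/q$, and we denote their optimum by $\tau_q$. Rounding up gives $\tau\le\tau_q\le\tau+N/q$. The LP-limit of the model of Ref. [3] computes $\tau_2$.

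### B. Randomized min-HS and the main result

Each $\alpha$-subset of $V$ is an edge independently with probability $c(\alpha-1)!/N^{\alpha-1}$. Then $M/N\to\kappa=c/\alpha$. "With high probability" (w.h.p.) refers to $N\to\infty$ with $\alpha$ and $c$ fixed.

**Theorem.** *For every positive $\kappa\ne2$ there are constants $\alpha_0$ and $C$ such that the following holds for $\alpha\ge\alpha_0$ and $c=\kappa\alpha$.*

*(i) Let $\kappa<2$ and $A=C\alpha^2\ln^2\alpha$. W.h.p., for all $2\le q\le N^{1/A}$, every feasible $x$ with at most $q$ distinct values satisfies*
$$|x|>\tau+Nq^{-A}.$$
*In particular, every optimal solution has more than $N^{1/A}$ distinct values.*

*(ii) Let $\kappa>2$ and fix $q$. If $\alpha$ divides $q$, then $(\tau_q-\tau)/N\to0$ in probability. Otherwise, w.h.p.,*
$$\tau_q\ge\tau+\frac{N}{Cq\alpha^{3/2}} .$$

### C. Basic properties of the ensemble

We work in the *slot model*. It has $M=\kappa N+o(N)$ edges, each consisting of $\alpha$ slots filled with independent uniform vertices. Sums and degrees count slots. The probability of having no repeated edge and no repeated vertex within an edge is bounded away from zero. Statements that hold w.h.p. therefore transfer to the ensemble above.

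Throughout, $\alpha$ is large and is chosen after all auxiliary constants, unless stated otherwise. The letter $C$ denotes constants depending only on $\kappa$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may also depend on auxiliary constants, but not on $\alpha$. A quantity $o_\alpha(1)$ vanishes when $N\to\infty$ and then $\alpha\to\infty$.

We use the Bernstein and McDiarmid inequalities freely. We also use the Kolmogorov–Rogozin inequality [14]. It states that if no interval of length $\lambda$ has probability above $1-p$ for a random variable, then the sum of $n$ independent copies lies in a given interval of length $\lambda'\ge\lambda$ with probability at most
$$C_0\,\frac{\lambda'}{\lambda\sqrt{np}},\tag{2}$$
where $C_0$ is absolute.

**Lemma 1.** *For $\theta\in(0,1)$ there is $\zeta>0$ such that the following hold w.h.p.*

*(a) Every $U\subset V$ has total degree at most $2c|U|+e^{-\Omega(\alpha)}N$.*

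*(b) If $|U|\le\zeta N/\alpha$, then $\sum_a(|a\cap U|-1)_+\le\theta c|U|/2$.*

*(c) If $|U|\le N/\alpha^2$, there is $U^*\supset U$ with $|U^*|\le2|U|$ such that each vertex outside $U^*$ has at most $\theta c$ slots in edges meeting $U^*$.*

*Proof.* Part (a) follows from the Poisson limit of the degree distribution.

For (b), let $|U|=k$ and $u=\alpha k/N$. Each edge satisfies $\mathbb E\,u^{-(|a\cap U|-1)_+}\le1+u$. There are at most $(e\alpha/u)^k$ sets of size $k$. Hence some such set fails with probability at most $(e\alpha\, e^{2c}u^{\theta c/2-1})^k$. For small $\zeta$ this is at most $u^k$, whose sum over $k$ is $o(1)$.

For (c), add violating vertices to $U$ one at a time. Each addition increases the sum in (b) by more than $\theta c$. Thus $|U|$ additions would contradict (b). ∎

## III. RELATION TO THE PERCEPTRON

In this section we obtain the only two estimates in which the precise ratio $\kappa=2$ enters.

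### A. Comparison with Gaussian constraints

Let $n,m\to\infty$ proportionally, and let $\mathcal K\subset[-L,L]^n$ be compact and convex. Each of $m$ independent rows draws uniform coordinates with replacement. Either the number of draws is Poisson with mean $d$, or it equals $d$ and all vectors in $\mathcal K$ have sum zero. For row $j$, put
$$\xi_j(w)=d^{-1/2}\Big(\sum_{i\text{ drawn by }j}w_i-d\bar w\Big).$$
Let $\varphi(t)$ be $(1-t)_+$ or $|t|$, acting coordinatewise on vectors. Let $\Gamma$ be an $m\times n$ standard Gaussian matrix.

The following lemma uses the familiar comparison of free energies by replacement of rows [15]. We need a tail bound in addition.

**Lemma 2.** *Suppose that $\min_{w\in\mathcal K}\|\varphi(\Gamma w/\sqrt n)\|_2=o(\sqrt n)$ in probability. Then there is a random $w\in\mathcal K$, determined by the functions $\xi_j$ on $\mathcal K$ and independent randomness, such that for each $j$*
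$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb E\,\varphi(\xi_j(w))^2=0,\qquad \mathbb P\big(\varphi(\xi_j(w))>t\big)\le C_Le^{-t/C_L}.$$
*The constant $C_L$ depends only on $L$.*

*Proof.* Take an $\varepsilon\sqrt n$-net of $\mathcal K$ with at most $(3L/\varepsilon)^n$ points. Put $\psi=\min(\varphi,1)$ and $\mu=\varepsilon^{-1}\ln(3L/\varepsilon)$. Draw $w$ from the net with weight $\exp[-\mu\sum_j\psi(\xi_j(w))]$, and let $Z$ be the partition function.

The free energy $-\mu^{-1}\ln Z$ is at most the minimum energy. The mean energy exceeds the free energy by at most $\varepsilon n$. For Gaussian rows the expected minimum on the net is $O(\varepsilon n)$, because $\|\Gamma\|=O(\sqrt n)$ w.h.p.

Now replace the rows one at a time. Row $j$ contributes $\ln\langle e^{-\mu\psi(\xi_j)}\rangle_j$ to $\ln Z$, where $\langle\cdot\rangle_j$ is the Gibbs average without that row. Approximate the logarithm on $[e^{-\mu},1]$ by a polynomial. The expected contribution then involves only the joint law of $\xi_j$ on boundedly many fixed vectors.

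Both kinds of row have covariance $w\cdot w'/n$. By the multivariate central limit theorem for bounded summands, the effect of one replacement tends to zero uniformly as $d\to\infty$. By symmetry, $\mathbb E\,\psi(\xi_j(w))=O(\varepsilon)$ for large $d$.

The Gibbs measure is $\langle\cdot\rangle_j$ tilted by a nonincreasing function of $\varphi(\xi_j)$. Such a tilt cannot increase the probability that $\varphi(\xi_j)>t$. Under $\langle\cdot\rangle_j$, the vector $w$ is independent of row $j$, so Bernstein's inequality gives the tail bound. This bound does not depend on $\varepsilon$. Letting $\varepsilon\to0$ slowly with $d$ gives the second-moment statement. ∎

The hypothesis is checked with the convex Gaussian min–max theorem [16]. The norm $\|\varphi(v)\|_2$ is the maximum of $u\cdot v$ over the unit ball, or of $u\cdot(\mathbf 1-v)$ over its nonnegative part. For $t>0$ and independent standard Gaussian vectors $\mathbf g,\mathbf h$, the theorem therefore gives
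$$\mathbb P\Big(\min_{\mathcal K}\big\|\varphi\big(\tfrac{\Gamma w}{\sqrt n}\big)\big\|_2>t\Big)\le2\,\mathbb P\Big(\min_{\mathcal K}\Big\{\big\|\varphi\big(\tfrac{\|w\|_2\mathbf g}{\sqrt n}\big)\big\|_2-\tfrac{\mathbf h\cdot w}{\sqrt n}\Big\}\ge t\Big).$$
We need two instances.

(G1) Let $\varphi=(1-t)_+$. Let $\mathcal K$ consist of the zero-sum vectors in $[-L,L]^n$ supported on $n_0$ given coordinates, where $\lim m/n_0<2$. On these coordinates, clip $\sqrt L\,\mathbf h$ to $[-L/2,L/2]$ and subtract the mean. To leading order in $L$, the two terms in braces are $\sqrt{Lmn_0/2n}$ and $n_0\sqrt{L/n}$.

(G2) Let $\varphi=|t|$ and $\mathcal K=[1,L]^n$, where $\lim n/m>2$. Clip $\sqrt L\,\mathbf h$ to $[1,L]$. To leading order in $L$, the two terms are $\sqrt{Lm/2}$ and $\sqrt{Ln}/2$.

In both instances the expression in braces is negative w.h.p. when $L$ is a large constant. Hence Lemma 2 applies.

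### B. Covers below the capacity

**Proposition 3.** *If $\kappa<2$, then w.h.p. $\tau\le(N/\alpha)(1-\alpha^{-3/4}/4)$.*

*Proof.* We construct a zero-sum vector $w$ with $w(a)\ge\sqrt\alpha/2$ on almost all edges. Lemma 2 leaves too many violated edges, so we repair them in stages with unused variables, following Kim and Roche [17].

Let $\varepsilon_1$ be a small constant, and put $\varepsilon_{l+1}=\varepsilon_l/2$ and $\rho_l=\varepsilon_l^{1/4}$. Let $r$ be the first index with $\varepsilon_r\le\alpha^{-1/10}$. We require $7\rho_1\le1/2$ and $\kappa<2(1-7\rho_1)$. Since $\sum_l\rho_l<7\rho_1$, there are disjoint sets $V_0,\dots,V_r$ with $|V_0|\sim(1-7\rho_1)N$ and $|V_l|\sim\rho_lN$ for $l\ge1$.

Reveal the vertices of the slots lying in $V_0$. For each other slot, reveal only which set contains it. Let $\alpha_{a,l}$ be the number of slots of $a$ in $V_l$. Stage $0$ defines $w$ on $V_0$ by Lemma 2 and (G1). Entries not yet defined are zero.

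The *deficit* of edge $a$ after stage $l$ is
$$b_a=\big(1-\rho_1-\dots-\rho_l-w(a)/\sqrt\alpha\big)_+ .$$
We abandon an edge if its deficit ever exceeds $\alpha^{1/10}$, or if $\alpha_{a,l}\notin[\rho_l\alpha/2,2\rho_l\alpha]$ for some $l\ge1$. Its deficit is treated as zero from then on.

Stage $l\ge1$ is run if $\sum_ab_a^2\le\varepsilon_lM$. Otherwise the construction fails. In this stage we reveal the slots in $V_l$, and each such slot of $a$ deposits $\sqrt\alpha\,b_a/\alpha_{a,l}$ on its vertex. For $i\in V_l$, let $w_i$ be its total deposit minus the mean deposit on $V_l$.

Consider an edge $a$ that has not been abandoned, and condition on its slots, which are distinct w.h.p. The stage increases $w(a)/\sqrt\alpha$ by $b_a+o(1)$ plus a sum of independent centered terms. This sum has variance at most $C\varepsilon_l/\rho_l=C\varepsilon_l^{3/4}$. Its terms are bounded by $2\alpha^{1/10}/(\rho_l\alpha)\le\varepsilon_l^{3/8}$. The new deficit thus exceeds $t\ge0$ with probability at most
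$$2\exp\big[-(\rho_l+t)\,\varepsilon_l^{-3/8}/C\big]+o(1).\tag{3}$$

For small $\varepsilon_1$, Eq. (3) bounds the mean square of the new deficit by $\varepsilon_l^2$. By Markov's inequality, the construction fails with probability at most $o_\alpha(1)+2\sum_l\varepsilon_l<1/4$.

Equation (3), Lemma 2, and the binomial tail show that an edge is abandoned, or has a positive deficit after stage $r$, with probability at most $\exp(-\alpha^{\Omega(1)})$. Each $w_i$ in a repair set is a centered sum with variance at most $C$ and terms bounded by $1$, so it has an exponential tail.

When the construction succeeds, put
$$x_i=\alpha^{-1}\big(1+\alpha^{-1/4}w_i-\tfrac12\alpha^{-3/4}\big).$$
These entries sum to $(N/\alpha)(1-\alpha^{-3/4}/2)$, and $x(a)\ge1$ whenever $w(a)\ge\sqrt\alpha/2$. Clip $x$ to $[0,1]$ and set one entry to $1$ in each violated edge. The expected added cost is at most $N\exp(-\alpha^{\Omega(1)})$.

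Thus $\tau\le(N/\alpha)(1-\alpha^{-3/4}/3)$ with probability at least $1/2$. Changing one edge changes $\tau$ by at most $1$, so McDiarmid's inequality completes the proof. ∎

### C. Edge weights above the capacity

**Proposition 4.** *If $\kappa>2$, there is $L=L(\kappa)$ with the following property. For each fixed $\theta\in(0,1)$, w.h.p. there are $y\in[1,L]^E$ and $\lambda\in[c/2,2Lc]$ whose residuals $r_i=y(i)-\lambda$ satisfy*
$$\#\{i:|r_i|>\theta c\}\le N/\alpha^5,\qquad \sum_i\min(r_i^2,c^2)\le\theta^2\alpha N.\tag{4}$$

*Proof.* First give each edge a Poisson number of slots with mean $\alpha-\alpha^{3/4}$. The vertices are then independent Poisson rows that draw edges, with $d=(\alpha-\alpha^{3/4})M/N$. Lemma 2 and (G2) provide $y$.

Next restore $\alpha$ slots per edge by adding fresh slots or discarding surplus ones. Discarding affects a vertex with probability $e^{-\Omega(\sqrt\alpha)}$. The fresh slots add to each $y(i)$ a sum of independent terms in $[0,L]$. Its conditional mean $\lambda_1$ is the same for all $i$. W.h.p. both its conditional mean and variance are at most $C\alpha^{3/4}$. Put $\lambda=d\bar y+\lambda_1$.

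Let $\Psi(y,\lambda)$ be the sum of the two ratios of left side to right side in Eq. (4). Lemma 2 and Bernstein's inequality give $\mathbb E\Psi=o_\alpha(1)$. Moving one slot changes the infimum of $\Psi$ over all permitted $(y,\lambda)$ by $O(\alpha^5/N)$. By McDiarmid's inequality, this infimum is below $1$ w.h.p. ∎

## IV. ANALYSIS OF THE FINITE-STATE MODELS

### A. Entropy of systems of tight constraints

In this subsection $\kappa<2$. Heuristically, a linear equation determines the rarest value occurring in it, and this should cost the entropy of that value. A union bound over the position of the value would lose a factor of order $\alpha$, which is more than we can afford. The next lemma avoids this loss.

**Lemma 5.** *Let $\pi$ be a law on a finite set of labels, and let $\mathcal C$ be a set of labels of positive probability. There is a weight $g:\mathcal C\to[1,|\mathcal C|]$ satisfying*
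$$\sum_{\ell\in\mathcal C}\pi(\ell)\ln g(\ell)\ge\sum_{\ell\in\mathcal C}\pi(\ell)\ln\frac1{\pi(\ell)}-1\tag{5}$$
*with the following property. Let $X_1,\dots,X_D$ be independent with law $\pi$, and let $\mathcal E$ be an event symmetric in them. Suppose that, given $X_2,\dots,X_D$, at most $\nu$ choices of $X_1\in\mathcal C$ produce $\mathcal E$. Suppose also that such a choice exists with probability at most $p$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{i:X_i\in\mathcal C}g(X_i)\Big]\le3\nu\sqrt p,\tag{6}$$
*where an empty maximum is zero.*

*Proof.* Let $F(\ell)=\pi\{\ell'\in\mathcal C:\pi(\ell')\le\pi(\ell)\}$, and define
$$g(\ell)=\max\{F(\ell')/\pi(\ell'):\ \ell'\in\mathcal C,\ \pi(\ell')\ge\pi(\ell)\}.$$
Then $1\le g\le|\mathcal C|$ and $\pi g\ge F$. Since $\sum_{\mathcal C}\pi\ln F\ge\int_0^1\ln u\,du=-1$, Eq. (5) follows.

If $\ell'$ attains the maximum, every label of $\mathcal C$ no more probable than $\ell'$ has weight at least $g(\ell)$. Hence
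$$\pi(\ell)g(\ell)\le F(\ell')\le v(\ell):=\pi\{\ell''\in\mathcal C:g(\ell'')\ge g(\ell)\}.$$

Let $n(\ell)$ count the indices $i\ge2$ with $X_i\in\mathcal C$ and $g(X_i)\ge g(\ell)$. Share the maximum in Eq. (6) equally among the indices attaining it. By symmetry, the left side is at most
$$\mathbb E\sum_{\ell\in\mathcal C\text{ producing }\mathcal E}\frac{D\,v(\ell)}{1+n(\ell)} .$$

The sets defining $v(\ell)$ are nested. We may therefore generate $X_2,\dots,X_D$ from uniform variables so that $n(\ell)$ counts those below $v(\ell)$. Let $U_{(r)}$ be their order statistics, with $U_{(D)}=1$. Each summand is at most $Y=\max_rDU_{(r)}/r$.

The spacings are exchangeable, so $U_{(r)}/r$ is a reverse martingale. Doob's inequality gives $\mathbb EY^2\le4D^2\,\mathbb EU_{(1)}^2\le8$. Equation (6) follows from the Cauchy–Schwarz inequality. ∎

We now treat both sides of the LP together. On the *primal* side, the set $\mathcal U$ of unknowns is $V$ and the equations are the edges. On the *dual* side, $\mathcal U=E$ and the equations are the vertices.

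Let $\delta=\alpha^{-2k}\ge N^{-1/3}$ with an integer $k\ge2$. A *system* at resolution $\delta$ consists of a set $U\subset\mathcal U$, a set $J$ of equations, a vector $z\in[0,1]^{\mathcal U}$ vanishing outside $U$, and a number $\chi\in[1/2,2]$, subject to two conditions.

(S1) All but at most $\sqrt\delta N$ equations $j\in J$ satisfy $|z(j)-1|\le\delta$. The others are called exceptional.

(S2) Every $W\subset U$ is incident with at least $\chi|W|$ equations of $J$.

At scale $s$, give $u\in U$ the label $\lfloor z_u/s\rfloor$, and give all other unknowns the label $*$. Let $H_s$ be the Shannon entropy of the label of a uniform unknown.

The system is *$\Lambda$-spread* if at least $\Lambda N/\alpha$ unknowns have $z_u\ge\alpha^{-2}$. On the primal side we also require $|V\setminus U|\ge\Lambda N/\alpha$.

**Proposition 6.** *For $\beta>0$ there is $\Lambda$ such that the following hold w.h.p., simultaneously at all resolutions.*

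*(a) Every system satisfies $(\chi-1)H_\delta\le C\ln\alpha$.*

*(b) Every $\Lambda$-spread system with $|J|\ge\beta N/2$ and $(1-\chi)H_\delta\le1$ satisfies $H_\delta\ge(k-1)/\alpha^2$.*

*Proof.* *Step 1: a first-moment bound.* A *pattern* consists of a side and the following data:

- a scale $s=\alpha^{-2l}\ge N^{-1/3}$ with $l\ge1$;
- a labeling of $\mathcal U$ by $\{*,0,\dots,1/s\}$, with empirical law $\pi$;
- for each numerical label $\ell$, a representative in $[\ell s,(\ell+1)s)$ that is a multiple of $s/\alpha^2$, while $*$ is represented by $0$;
- a threshold $\ell_0\in\{1,\dots,1/s\}$ and a number $B\in\{1,\Lambda^{1/4}\}$.

Numerical labels are *small* if they are at most $\ell_0$, and *large* otherwise. Apply Lemma 5 separately to the small and large labels that occur.

Consider an equation $j$ with $D$ slots. Call it *sharp* if its representatives sum to within $2s$ of $1$. Call it *rough* if they sum to within $(D+1)s$ of $1$. Let $g_{\rm sm}$ and $g_{\rm lg}$ be the largest weights of its small and large labels. Define
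$$\hat\Phi_j=\max(B,Bg_{\rm sm},g_{\rm lg}),$$
$$\Phi_j=\max\big\{1,\ \mathbf 1_{\rm sharp}\hat\Phi_j,\ \mathbf 1_{\rm rough}\max(g_{\rm sm},g_{\rm lg})/\alpha\big\}.$$

For a fixed primal pattern, the equations independently draw $D=\alpha$ labels from $\pi$. For a fixed dual pattern, they independently draw a Poisson number $D$ of labels with mean $\alpha M/N$, conditioned on the total count of each label. There are at most $N^{1/3}+2$ labels, so the conditioning event has probability $e^{-o(N)}$. We drop the conditioning at this cost.

Consider a sum of independent representatives drawn from $\pi$, with $\alpha-1$ terms on the primal side and Poisson$(\alpha M/N)$ terms on the dual side. Let $p$ be its largest probability of lying in an interval of length $6\ell_0s$. Call the pattern *admissible* if $B=1$ or $p\le C_1/\sqrt\Lambda$, where $C_1$ is the absolute constant obtained in Step 3.

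Given the other slots, at most $5$ numerical labels make an equation sharp, and at most $2D+3$ make it rough. A small label can make it sharp only if the other representatives sum to a point of $[1-(\ell_0+3)s,1+2s]$. This has probability at most $p'=3p+e^{-\Omega(\alpha)}$. On the dual side, we use here that $\mathbb P(D=n+1)\le3\,\mathbb P(D=n)$ for $n\ge c/2$.

Apply Eq. (6) conditionally on $D$, and then Jensen's inequality. For an admissible pattern,
$$\mathbb E\Phi_j\le1+\frac{6\,\mathbb E(2D+3)}\alpha+Bp+15B\sqrt{p'}+15\le C,$$
where $C$ does not depend on $\Lambda$. Thus $\mathbb E\prod_j\Phi_j\le e^{CN}$.

At most $e^{|\mathcal U|H(\pi)}$ labelings have empirical law $\pi$. There are $e^{o(N)}$ choices of $\pi$ and of the remaining data. By Markov's inequality, w.h.p. every admissible pattern satisfies
$$\sum_j\ln\Phi_j\le|\mathcal U|H(\pi)+CN.\tag{7}$$

*Step 2: a deterministic lower bound.* Take a system and an admissible pattern carrying its labels at a scale $s\ge\delta$. Integrating (S2) over level sets gives, for every $f\ge0$ supported on $U$,
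$$\sum_{j\in J}\max_{u\text{ incident with }j}f(u)\ge\chi\sum_uf(u).$$
Take $f=\ln g$ on small labels and $f=(\ln g-\ln B)_+$ on large labels. Let $n_{\rm lg}$ be the number of unknowns with large labels. The label $*$ contributes less than $1$ to $H_s$, so Eq. (5) yields
$$\sum_{j\in J}\ln\hat\Phi_j\ge(|J|-\chi n_{\rm lg})\ln B+\chi|\mathcal U|(H_s-3).$$

Every nonexceptional equation of $J$ is rough. Replacing $\ln\hat\Phi_j$ by $\ln\Phi_j$ loses nothing on a sharp equation and at most $\ln(\alpha B)$ on a rough one. The exceptional equations lose at most $\sqrt\delta N\ln(2B/\delta)\le N$ in total.

Let $n_0$ count the equations of $J$ that are neither sharp nor exceptional. Comparison with Eq. (7) gives
$$(|J|-\chi n_{\rm lg})\ln B+(\chi-1)|\mathcal U|H_s\le CN+n_0\ln(\alpha B).\tag{8}$$
Taking $B=1$ and $s=\delta$ proves (a).

*Step 3: choice of the scale.* Suppose that a system violates (b). The entropies at the $k$ scales $\alpha^{-2},\dots,\delta$ are nondecreasing. Hence one of these scales, $s\ge\alpha^2\delta$, satisfies
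$$H_{s/\alpha^2}-H_s<\alpha^{-2}.$$

Represent each cell of length $s$ by the left endpoint of its most populated subcell of length $s/\alpha^2$. The entropy of a law is at least one minus its largest atom. Thus at most $|\mathcal U|/\alpha^2$ unknowns of $U$ lie outside the chosen subcells.

These unknowns meet at most $CN/\alpha$ equations, by Lemma 1(a) on the primal side and directly on the dual side. At most $CN/\alpha$ equations have more than $\alpha^2$ slots. Every other nonexceptional equation of $J$ is sharp. Therefore $n_0\le CN/\alpha$.

Let $\ell_0$ be the least positive integer for which $n_{\rm lg}\le|J|/4$. At least $\Lambda N/\alpha$ unknowns then have a label at least $\ell_0$. This follows from minimality if $\ell_0>1$, and from spreadness if $\ell_0=1$.

On the primal side, a random representative equals $0$ with probability at least $\Lambda/\alpha$. It is at least $\ell_0s$ with probability at least $\Lambda/\alpha$. On the dual side, split the Poisson sum into $\alpha$ independent identically distributed parts. Each part has both of these properties with $\Lambda/(2\alpha)$ in place of $\Lambda/\alpha$.

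In either case, Eq. (2) gives $p\le C_1/\sqrt\Lambda$ with an absolute constant $C_1$. We may thus take $B=\Lambda^{1/4}$. Since $(1-\chi)H_s\le1$ and $|J|-\chi n_{\rm lg}\ge\beta N/4$, Eq. (8) implies $\beta\ln\Lambda\le C$. This is false for large $\Lambda$. ∎

### B. Case 1: no finite-state model is exact $(\kappa<2)$

We first show that good solutions on both sides have enough entries that are not very small.

**Lemma 7.** *There is $\beta=\beta(\kappa)>0$ such that, for each fixed $\Lambda$, the following hold w.h.p.*

*(a) Every feasible $x$ with $|x|\le(N/\alpha)(1-\alpha^{-3/4}/5)$ has at least $2\beta N$ entries that are at least $\alpha^{-2}$.*

*(b) Every fractional matching of weight at least $\beta N/(2\alpha)$ has at least $\Lambda N/\alpha$ such entries.*

*Proof.* (a) Obtain $\tilde x$ by setting the entries below $\alpha^{-2}$ to zero. Every edge satisfies $\tilde x(a)\ge1-1/\alpha$.

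Feige's inequality [18] states that a sum of independent nonnegative variables, each of mean at most $1$, is less than its mean plus $1$ with probability at least $1/13$. Apply it to $\alpha\tilde x(a)$ for a fresh random edge. The half-space $\tilde x(a)<1-1/\alpha$ then has probability at least $1/13$, although it contains none of the $M$ edges.

For a given support of size $d=\lfloor2\beta N\rfloor$, these half-spaces have Vapnik–Chervonenkis dimension at most $d+1$. The $\varepsilon$-net theorem [19] bounds the probability that such an empty half-space exists by
$$2\Big(\frac{2eM}{d+1}\Big)^{d+1}2^{-M/26}.$$
For small $\beta$, the sum over the $\binom Nd$ supports tends to zero.

(b) Suppose the statement fails. Entries below $\alpha^{-2}$ contribute at most $\beta N/(4\alpha)$. The other entries below $\beta/(8\Lambda)$ contribute at most $\beta N/(8\alpha)$. Hence at least $\beta N/(8\alpha)$ edges have weight at least $\beta/(8\Lambda)$. No vertex occupies more than $8\Lambda/\beta$ of their slots.

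For a fixed set of $\lceil\beta N/(8\alpha)\rceil$ edges, the expected number of vertices occupying more slots than this is $\Omega(N)$. By McDiarmid's inequality, there is none with probability $e^{-\Omega(N)}$, at a rate independent of $\alpha$. There are only $e^{o_\alpha(1)N}$ such sets of edges. ∎

*Proof of Theorem (i).* Take $\beta$ from Lemma 7 and $\Lambda$ from Proposition 6. Let $\delta=\alpha^{-2k}\ge N^{-1/3}$ with $k\ge2$. Suppose that $x$ is feasible and $|x|\le\tau+\delta^3N$. Let $H$ be the entropy of $\lfloor x_i/\delta\rfloor$ at a uniform vertex. We prove that
$$H+1\ge\frac{k-1}{C\alpha^2\ln\alpha}.\tag{9}$$

Take an optimal fractional matching $y$, and put
$$S=\{i:x_i>\delta/\alpha\},\qquad T=\{a:x(a)\le1+\delta\}.$$
By Eq. (1), the edges outside $T$ have total weight at most $\delta^2N$, and $\sum_{i\in S}(1-y(i))\le\alpha\delta^2N$. The restriction $y_T$ of $y$ to $T$ therefore satisfies
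$$\sum_{i\in S}\big(1-y_T(i)\big)\le2\alpha\delta^2N.\tag{10}$$
Since $\sum_iy(i)=\alpha\tau$, Proposition 3 now gives
$$|V\setminus S|\ge\alpha^{-3/4}N/5\ge\Lambda N/\alpha.\tag{11}$$

We split the nearly tight constraints by a weighted form of the Dulmage–Mendelsohn decomposition [20]. Put $\eta=1/(H+1)$. For $S'\subset S$, let $T[S']=\{a\in T:a\cap S\subset S'\}$. Choose $S'$ to maximize
$$(1+\eta)\,|T[S']|-|S'|.$$
This choice produces two systems.

The *primal system* has $U=S'$, $J=T[S']$, $z=x\mathbf 1_{S'}$, and $\chi=1/(1+\eta)$. Condition (S1) holds because vertices outside $S$ contribute at most $\delta$ to an edge. Condition (S2) follows by comparing $S'$ with $S'\setminus W$. The entropy of this system is at most $H+\ln2$, so $(1-\chi)H_\delta\le1$.

The *dual system* has $U=T\setminus T[S']$, $J=S\setminus S'$, $z=y\mathbf 1_U$, and $\chi=1+\eta$. Here $z(i)=y_T(i)$ on $J$. By Eq. (10), at most $2\alpha\delta N\le\sqrt\delta N$ equations are exceptional. Condition (S2) follows by adding to $S'$ all vertices of $S$ in the edges of $W$.

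By Proposition 3 and Lemma 7(a), one of $S'$ and $S\setminus S'$ contains at least $\beta N$ vertices with $x_i\ge\alpha^{-2}$.

If $S'$ does, the primal system has $|J|\ge\beta N/2$, and it is $\Lambda$-spread by Eq. (11). Proposition 6(b) gives $H+1\ge(k-1)/\alpha^2$.

Otherwise the dual system has $|J|\ge\beta N$. Equation (10) gives $|z|\ge\beta N/(2\alpha)$, so it is $\Lambda$-spread by Lemma 7(b). Both parts of Proposition 6 apply to its entropy:
$$\frac{k-1}{\alpha^2}\le H_\delta\le\frac{C\ln\alpha}{\eta}=C(H+1)\ln\alpha .$$
This proves Eq. (9).

If $x$ has at most $q$ values, then $H\le\ln q$. Equation (9) is therefore violated by $k=\lceil C'\alpha^2\ln\alpha\,\ln q\rceil$ for a large constant $C'$. With $A=12C'\alpha^2\ln^2\alpha$, this choice gives $\delta^3\ge q^{-A}$. The resolution is permitted when $q\le N^{1/A}$. Hence $|x|>\tau+\delta^3N\ge\tau+Nq^{-A}$. ∎

### C. Case 2: $1/\alpha$-integrality $(\kappa>2)$

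The constant vector $1/\alpha$ is not asymptotically optimal, because a positive fraction of vertices is isolated. We solve the LP exactly near vertices of atypical degree and show that $1/\alpha$ cannot be improved elsewhere. Such vertices are also treated separately in Refs. [5,21].

For $V'\subset V$, let $E'$ be the set of edges contained in $V'$, and put $\|w\|_{E'}=\sum_{a\in E'}|w(a)|$. The following inequality is proved in the Appendix.

**Proposition 8.** *Let $\kappa>2$. W.h.p. the following holds for every $V'$ such that $|V\setminus V'|\le N/\alpha^5$ and each vertex of $V'$ has at least $c/2$ slots in $E'$. Every $w\in\mathbb R^{V'}$ can be written as $w'+w''$ with*
$$\alpha\|w'\|_1+\sqrt{\alpha N}\,\|w''\|_2\le C\|w\|_{E'} .$$
*In particular, $\sqrt\alpha\,\|w\|_1\le C\|w\|_{E'}$.*

*Proof of Theorem (ii).* *Step 1: defects form finite clusters.* Fix a small $\theta=\theta(\kappa)$. A *seed* is a vertex whose degree differs from $c$ by more than $\theta c$. Let $\mathcal D_0$ be the set of seeds. Obtain $\mathcal D_{t+1}$ from $\mathcal D_t$ by adding each vertex at which three different edges begin paths of at most two edges to $\mathcal D_t$.

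The local limit of $G$ is the hypertree in which each vertex has Poisson$(c)$ child edges. On this tree put $\mathcal D=\bigcup_t\mathcal D_t$, and link two vertices of $\mathcal D$ if their distance is at most $3$. We claim that all clusters are finite almost surely. By unimodularity it suffices to consider the cluster of the root.

Take a finite linked subset of this cluster containing the root. For each non-seed in it, recursively add three earlier vertices that caused its inclusion. This gives a finite linked set $W$, say of size $n$. The smallest subtree of the incidence tree containing $W$ has at most $6n$ incidences.

Every non-seed of $W$ has degree at least $3$ in this subtree, so all its leaves are seeds. A tree has more leaves than nodes of degree at least $3$. Thus $W$ contains at least $n/2$ seeds. At least $n/4$ of these have at most $\theta c/2$ incidences in the subtree.

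The expected number of rooted subtrees of this size, with marked vertices, is at most $(C\alpha)^{6n}$. In this count, the degrees outside the subtree are independent Poisson$(c)$ variables. Each of the $n/4$ seeds therefore costs a factor $e^{-\Omega(\alpha)}$. The total is $e^{-\Omega(\alpha n)}$. Summing over $n$ proves the claim and shows that the root lies in $\mathcal D$ with probability $e^{-\Omega(\alpha)}$.

*Step 2: the LP near the defects.* Now fix $\alpha$, and let $\varepsilon>0$ be arbitrarily small. By local convergence there is a constant $t$ such that w.h.p.
$$|\mathcal D_{t+1}\setminus\mathcal D_t|\le\varepsilon N,\qquad|\mathcal D_t|\le e^{-\Omega(\alpha)}N.$$
Call an edge *active* if it meets $\mathcal D_t$. Let $F$ be the set of vertices in components of active edges that are not hypertrees. Step 1 gives $|F|=o(N)$ w.h.p.

On $V\setminus F$, minimize $|x|$ subject to $x\ge0$, the constraints of the remaining active edges, and $x_i\ge1/\alpha$ for $i\notin\mathcal D_t$. The incidence matrix of a hyperforest is totally unimodular. By the Hoffman–Kruskal theorem [22], this LP has an optimum in $\alpha^{-1}\mathbb Z$, and its dual has an integral optimum.

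The optimal value is therefore $|\mathcal M|+|V_1|/\alpha$. Here $\mathcal M$ is a matching of active edges, and $V_1$ consists of the vertices outside $\mathcal D_t\cup F$ that $\mathcal M$ does not cover. Setting $x=1$ on $F$ gives a feasible solution on $G$. Hence
$$\tau_\alpha\le|\mathcal M|+|V_1|/\alpha+o(N).\tag{12}$$

Let $U$ consist of $F$, of $\mathcal D_{t+1}\setminus\mathcal D_t$, and of the $o(N)$ vertices repeated within an edge. Using Lemma 1(c), put $V'=V_1\setminus U^*$. Then $|V_1\setminus V'|\le3\varepsilon N$. Since $|\mathcal M|\le|\mathcal D_t|$, we also have $|V\setminus V'|\le N/\alpha^5$.

A vertex of $V'$ is not in $\mathcal D_{t+1}$. At most two of its edges therefore meet $\mathcal D_t$ or an edge of $\mathcal M$. Its degree is within $\theta c$ of $c$, and at most $2+\theta c$ of its slots lie outside $E'$. Thus Proposition 8 applies to $V'$.

*Step 3: the remaining vertices.* Take $y$ and $\lambda$ from Proposition 4, and let $Y=\{i:|r_i|>\theta c\}$. Reset $y_a=\lambda/c$ on edges meeting $Y^*$, and discard the edges outside $E'$. All remaining weights lie in $[1/2,2L]$.

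The new residuals on $V'$ satisfy
$$\|r\|_\infty\le C\theta\alpha,\qquad\|r\|_2\le C\theta\sqrt{\alpha N}.\tag{13}$$
Indeed, at a vertex of $Y^*$ all weights equal $\lambda/c$, and the degree in $E'$ is within $3\theta c$ of $c$. At any other vertex, at most $3\theta c$ weights have changed. This gives the first bound. By Lemma 1(a), at most $CN/\alpha^3$ residuals have changed, so the second bound follows from the first and Eq. (4).

Let $x$ be any feasible solution, and put $w_i=x_i-1/\alpha$ on $V'$. Then $w(a)\ge0$ on $E'$. Proposition 8 and Eq. (13) give
$$\tfrac12\|w\|_{E'}\le\sum_{a\in E'}y_aw(a)=\lambda\sum_{i\in V'}w_i+r\cdot w\le\lambda\sum_{i\in V'}w_i+C\theta\|w\|_{E'} .$$
For small $\theta$, it follows that
$$\sum_{i\in V'}w_i\ge\frac{\|w\|_{E'}}{4\lambda}\ge\frac{\|w\|_1}{C\sqrt\alpha}.$$

The edges of $\mathcal M$ are disjoint from each other and from $V'$, and each carries $x$-weight at least $1$. Together with Eq. (12), this yields
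$$|x|\ge\tau_\alpha-4\varepsilon N+\frac1{C\sqrt\alpha}\sum_{i\in V'}\Big|x_i-\frac1\alpha\Big|.\tag{14}$$

Since $\varepsilon$ is arbitrary, $\tau_\alpha-\tau=o(N)$ in probability. The same holds for $\tau_q$ when $\alpha$ divides $q$. Otherwise, every multiple of $1/q$ is at distance at least $1/(q\alpha)$ from $1/\alpha$, and Eq. (14) gives the stated gap. ∎

## V. SUMMARY AND DISCUSSION

For $c=\kappa\alpha$ with $\kappa\neq2$ and large $\alpha$, we have determined whether adding finitely many states can make the three-state description of Ref. [3] exact for the min-HS. Above the perceptron capacity, $\alpha+1$ states suffice. The value $1/\alpha$ is rigid on almost all vertices, and total unimodularity keeps the finite defects on the same lattice.

Below the capacity, no finite number of states suffices. The best $q$-state model has an error per vertex between $q^{-A}$ and $1/(q-1)$. Moreover, Eq. (9) shows that the entropy of an optimal solution at resolution $\delta$ grows at least proportionally to $\ln(1/\delta)$, down to a power of $1/N$. The proof compares the numbers of unknowns and tight constraints, as in the notion of isostaticity in jamming [23].

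The argument does not give a practical value of $\alpha_0$, and it does not cover the case $\alpha=3$ simulated in Ref. [3]. It also leaves open $\kappa=2$ and average degrees $c=o(\alpha)$, which include the threshold $e/(\alpha-1)$ studied there. We expect that the exponent $A$ is far from optimal and that $(\tau_q-\tau)/N$ is of order $1/q$ for $\kappa<2$.

## APPENDIX: LOWER BOUND FOR THE INCIDENCE MATRIX

Here we prove Proposition 8. Large entries are handled by the expansion argument of Ref. [24]. For the other entries we use the division into sparse and spread vectors, together with random rounding [25].

Take $\zeta\le1/100$ from Lemma 1 with $\theta=1/4$, and put $K=\sqrt{\alpha/\zeta}$. By Lemma 1(a), every set $P$ with $|P|\le N/K^2$ is avoided by at least $0.9M$ edges. Call a vector *balanced* if at most $N/2$ of its entries are positive and at most $N/2$ are negative.

**Lemma 9.** *Let $\kappa>2$. For $\gamma\in(0,1)$ there is $\gamma'>0$ such that the following hold w.h.p.*

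*(a) If $\|v\|_2\le\sqrt N$ and $\|v\|_\infty\le\alpha$, then $\sum_a|v(a)-\alpha\bar v|\le CN\sqrt\alpha$.*

*(b) Let $|P|\le N/K^2$. Let $v$ be balanced and zero on $P$, with $\gamma\sqrt N\le\|v\|_2\le\sqrt N$ and $\|v\|_\infty\le K$. For every real $t$, at least $\gamma'M$ edges avoid $P$ and satisfy $|v(a)+t|\ge\gamma'\sqrt\alpha$.*

*Proof.* (a) For fixed $v$, the expectation of the sum is at most $M\sqrt\alpha$. By symmetrization and contraction, the expected supremum exceeds this by at most
$$C\,\mathbb E\sup_v\sum_a\pm\big(v(a)-\alpha\bar v\big)\le C\sqrt N\sqrt{M\alpha},$$
where the signs are independent and uniform. McDiarmid's inequality gives concentration.

(b) The claim is immediate if $|t|>\alpha^2$. Otherwise round $t$ to an integer $\tilde t$. For $\varepsilon\le\gamma/10$, round each $v_i$ independently and without bias to an adjacent multiple of $\varepsilon$. By Markov's inequality, some outcome $\tilde v$ satisfies
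$$\sum_a(\tilde v(a)-v(a))^2\le M\alpha\varepsilon^2,\qquad|\operatorname{supp}\tilde v|\le2\|v\|_1/\varepsilon.\tag{A1}$$
It is balanced and zero on $P$, and its norm lies between $0.9\gamma\sqrt N$ and $2\sqrt N$. There are at most $(C/\varepsilon)^N$ such vectors, and $e^{o_\alpha(1)N}$ choices of $(P,\tilde t)$. We distinguish two cases by a constant $\rho\in(0,1)$.

First suppose that $\|v\|_1\le\rho N$, and fix $(P,\tilde v,\tilde t)$. Conditioned on avoiding $P$, the variable $\tilde v(a)$ is a sum of $\alpha$ independent terms bounded by $2K$. By balancedness, each term has variance between $\gamma^2/4$ and $5$. The fourth central moment of the sum is therefore at most $C\alpha^2$.

The Paley–Zygmund inequality gives $\gamma_1=\gamma_1(\gamma)>0$ such that an edge avoids $P$ and has $|\tilde v(a)+\tilde t|\ge3\gamma_1\sqrt\alpha$ with probability at least $4\gamma_1$. At least $2\gamma_1M$ edges do so, except with probability $e^{-\gamma_1M/2}$.

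Take $\varepsilon=\min(\gamma/10,\gamma_1^{3/2})$. By Eq. (A1), at most $\gamma_1M$ edges have rounding error above $\gamma_1\sqrt\alpha$. The support of $\tilde v$ has size at most $2\rho N/\varepsilon$, so the exponential rate of the number of choices tends to zero with $\rho$. Fix $\rho$ small enough for the union bound. The claim then holds in this case with $\gamma'=\gamma_1$.

Now suppose that $\|v\|_1>\rho N$. By the Cauchy–Schwarz inequality, at least $\rho^2N/8$ entries have the same sign and modulus at least $\rho/2$. Take a new $\varepsilon\le\min(\gamma,\rho)/10$. By balancedness, no interval of length $\rho/4$ contains more than a fraction $1-\rho^2/8$ of the entries of $\tilde v$ outside $P$. Equation (2) gives
$$\mathbb P\big(a\text{ avoids }P,\ |\tilde v(a)+\tilde t|\le7\varepsilon\sqrt\alpha\big)\le C\varepsilon/\rho^2 .$$

By Eq. (A1), at most $M/25$ edges have rounding error above $5\varepsilon\sqrt\alpha$. If the claim fails with $\gamma'=\varepsilon$, the displayed event therefore occurs for at least $3M/4$ edges. The probability of this for some $(P,\tilde v,\tilde t)$ is at most
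$$(C/\varepsilon)^N\,2^M\,(C\varepsilon/\rho^2)^{3M/4}.$$
Since $3\kappa/4>1$, this tends to zero for small $\varepsilon$. Take the smaller of the two values of $\gamma'$. ∎

*Proof of Proposition 8.* Let $\omega$ be a median of $w$. Put $u=w-\omega$ on $V'$ and $u=0$ elsewhere, so that $u$ is balanced. If $|\operatorname{supp}u|\le N/K^2$, set $\sigma=0$. Otherwise choose $\sigma>0$ such that
$$\sum_i\min(u_i^2,K^2\sigma^2)=\sigma^2N .$$
Let $P=\{i:|u_i|>K\sigma\}$, $w'=u\mathbf 1_P$, and $v=u-w'$. Then $|P|\le N/K^2$ and $\|v\|_2\le\sigma\sqrt N$. Put $\Delta=\sum_a|v(a)-\alpha\bar v|$.

By Lemma 1(a), $|E\setminus E'|\le CN/\alpha^4$. Hence at least $M/2$ edges of $E'$ avoid $P$. On these edges $w(a)=v(a)+\alpha\omega$, so
$$M\alpha|\bar v+\omega|\le2(\|w\|_{E'}+\Delta).\tag{A2}$$

The modulus of a sum is at least its largest term in modulus minus the moduli of the others. Applying Lemma 1(b) to $P_t=\{i:|w'_i|>t\}$, we obtain
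$$\|w'\|_{E'}\ge\frac c2\|w'\|_1-2\int_0^\infty\sum_a(|a\cap P_t|-1)_+\,dt\ge\frac c4\|w'\|_1 .$$
The triangle inequality and Eq. (A2) now give
$$c\|w'\|_1\le12(\|w\|_{E'}+\Delta).\tag{A3}$$

We claim that $\sigma N\sqrt\alpha\le C\|w\|_{E'}$. Assume $\sigma>0$, and let $\gamma=\gamma(\kappa)$ be small. If $\|v\|_2\ge\gamma\sigma\sqrt N$, the claim follows from Lemma 9(b) applied to $v/\sigma$.

Otherwise the definition of $\sigma$ gives $|P|\ge N/(2K^2)$, and hence
$$c\|w'\|_1\ge\tfrac12\kappa\sqrt\zeta\,\sigma N\sqrt\alpha .$$
Lemma 9(a), applied to $v/(\gamma\sigma)$, gives $\Delta\le C\gamma\sigma N\sqrt\alpha$. For small $\gamma$, Eq. (A3) proves the claim.

In all cases, Lemma 9(a) now yields $\Delta\le C\sigma N\sqrt\alpha\le C\|w\|_{E'}$. Equation (A3) gives the required bound on $\alpha\|w'\|_1$. Since $|\bar v|\le\sigma$, Eq. (A2) gives $N\sqrt\alpha\,|\omega|\le C\|w\|_{E'}$. The proposition follows with $w''=v+\omega$ on $V'$. ∎
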